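# The Complexity of Approximating the General Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The general dimension determines the query complexity of a class of $N$ concepts up to a factor of about $\ln N$. We ask how hard it is to compute when the class is given by a circuit. Although the query complexity itself can be tested in polynomial space, the general dimension turns out to be coNEXP-complete. For subset and superset queries, approximating it within $c\ln N$ is coNEXP-complete for every $c<1$ and $\Pi_3^P$-complete for every $c\ge 1$. For membership queries, with or without equivalence queries, the same jump occurs at dimension $\log N$: it is coNEXP-complete to distinguish dimension at most 4 from dimension above $(1-o(1))\log N$, whereas comparing the dimension with a bound of at least $\log N$ is $\Pi_3^P$-complete. For proper equivalence queries alone, the exact problem is $\Pi_3^P$-complete.

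*Key words:* query learning, general dimension, extended teaching dimension, hardness of approximation, exponential time

## 1 Introduction

In Angluin's model of query learning [1], the number of queries needed to learn a concept class is the value of a game against an adaptive teacher. Balcázar, Castro and Guijarro [2] replaced this game by a static quantity, the general dimension, in which the teacher fixes all answers in advance. For any type of queries, the two quantities differ by a factor of at most $\lceil\ln N\rceil$, where $N$ bounds the number of concepts. Up to small additive constants, the general dimension includes the extended teaching dimension [3, 4], the certificate size [5] and the strong consistency dimension [6] as special cases. Köbler and Lindner [7] showed that, for efficiently evaluatable classes, a polynomial bound on it yields a polynomial-time learner with an oracle in $\Sigma_2^P$ or $\Sigma_3^P$, depending on the queries.

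Here we ask how hard it is to check such a bound. In particular, is the general dimension easier to compute than the query complexity that it characterizes?

We show that it is harder, unless PSPACE = NEXP, and we determine how much accuracy must be given up to remove the difficulty. Our main result concerns arbitrary protocols, subset and superset queries, and equivalence queries from a given hypothesis class. In each case, approximating the dimension within $c\ln N$ is $\Pi_3^P$-complete for $c\ge1$ and coNEXP-complete for $c<1$. Thus any constant improvement of the factor $\ln N$ is intractable without any unproven assumption. We further find a sharp threshold of a different kind for membership queries, and we show that proper equivalence queries have none. This covers all query types tabulated in [7].

The closest earlier results concern other dimensions of classes given by circuits. Schaefer proved that the VC dimension is $\Sigma_3^P$-complete [8] and that the Littlestone dimension is PSPACE-complete [9]. Mossel and Umans [10] showed that approximating the VC dimension is $\Sigma_3^P$-hard below the factor 2 and in AM at the factor 2. For explicitly listed classes, finding smallest teaching sets is NP-hard by a reduction from set cover [11], a problem whose approximation threshold is $\ln N$ [12]. All these problems lie in PSPACE. Our lower bounds instead exploit the teacher's choice of exponentially many answers.

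Our main reduction uses a variant of the partition systems of Lund and Yannakakis [13] and Feige [12], but needs no probabilistically checkable proofs. It is derandomized by splitting constraints into blocks, an idea of Naor, Schulman and Srinivasan [14]. The upper bounds build on good queries [2, 7, 15], on majority votes over small samples [16], and on a criterion of Berge and Duchet [17].

## 2 Preliminaries

We write $\|A\|$ for the cardinality of $A$ and $\log$ for the binary logarithm, and we identify binary strings of a fixed length with integers.

We use two standard complete problems (see [18]). Deciding $\forall x\exists y\forall z\,\psi(x,y,z)$, for a circuit $\psi$ and $x,y,z\in\{0,1\}^\nu$, is $\Pi_3^P$-complete. By padding, $\nu$ may be assumed large. A *succinct formula* is a 3CNF formula with variable set $\{0,1\}^\nu$, given by a circuit that maps $i\in\{0,1\}^\nu$ to the $i$th clause. Unsatisfiability of succinct formulas is coNEXP-complete.

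### 2.1 Protocols and Their Dimension

A *concept* is a subset of $\{0,1\}^n$, identified with its characteristic function. An *example* is a pair $(x,b)$, which a concept $f$ *satisfies* if $f(x)=b$ and *violates* otherwise.

A *protocol* associates with each query and each of its possible answers a *property*, that is, a set of concepts. The answer *eliminates* all concepts outside this set. Every query must have, for every concept, an answer that does not eliminate it. The standard queries are the following.

- A membership query $x$ is answered by an example $(x,b)$.
- An equivalence query $h$ is answered by "Yes", meaning that the target $f$ equals $h$, or by an example that $h$ violates.
- A subset query $h$ is answered by "Yes", meaning $h\subseteq f$, or by a point $x\in h$, meaning $x\notin f$.
- A superset query $h$ is answered by "Yes", meaning $f\subseteq h$, or by a point $x\notin h$, meaning $x\in f$.

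The *learning complexity* LC is the least number of adaptive queries that always leaves at most one concept of the class. An *answering scheme* chooses one answer for each query. These answers need not be consistent with any concept. The *general dimension* Gdim is the least $d$ such that every answering scheme contains at most $d$ answers that together leave at most one concept. Running an optimal learner against a scheme shows that $\mathrm{Gdim}\le\mathrm{LC}$.

### 2.2 Representations by Circuits

A class is given by a circuit $C$ which decides, for a *name* $u\in\{0,1\}^s$ and a point $x$, whether $x$ belongs to the concept named $u$. Throughout, $N=2^s$ and $s\ge6$.

As in [7], $\mathrm{Mem}(C)$, $\mathrm{Eq}(C)$, $\mathrm{Sub}(C)$ and $\mathrm{Sup}(C)$ denote the four standard protocols, with hypotheses taken from the class itself, and $\oplus$ combines two protocols. In $\mathrm{Eq}(H)$, the hypotheses come from a larger class given by a second circuit $H$. A *general protocol* is given by a circuit which decides whether an answer $a$ to a query $q$ eliminates $u$. In this last case different names denote different concepts.

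**Definition 1** *The input consists of such circuits and an integer $d\ge2$ in unary. To* approximate Gdim within a factor $\rho\ge1$ *is to distinguish $\mathrm{Gdim}\le d$ from $\mathrm{Gdim}>\rho d$. Such a promise problem belongs to a complexity class if some language in the class separates the two cases. Hardness refers to polynomial-time many-one reductions.*

**Proposition 2** *For all the above protocols, $\mathrm{LC}\le d$ is decidable in* PSPACE*, and $\mathrm{Gdim}\le d$ is decidable in* coNEXP.

PROOF. The first condition describes a game of $d$ rounds with moves of polynomial length. To refute the second, guess an answering scheme and inspect all its subsets of size at most $d$. □

## 3 Approximation in the Polynomial Hierarchy

Consider at most $2^r$ subsets of a finite non-empty set $V$, and let $\eta>0$. By Hoeffding's inequality and the union bound, there is a list of $\lceil(r+2)/\eta^2\rceil$ members of $V$ in which the frequency of each subset is within $\eta$ of its density in $V$. We call it an *$\eta$-sample*.

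The relevant threshold is
$$\theta(d,s)=\frac{\ln N}{\ln(d/(d-1))}.$$
It satisfies $(d-1)\ln N\le\theta(d,s)\le(d-\frac12)\ln N$. Since $s\ge6$, it follows that $\lceil\theta(d,s)\rceil+1\le d\ln N$.

**Theorem 3** *For each of the above protocols, some language in $\Pi_3^P$ contains all inputs with $\mathrm{Gdim}\le d$ and only inputs with $\mathrm{LC}\le\lceil\theta(d,s)\rceil+1$. In particular, approximating* Gdim *within $\ln N$ is in $\Pi_3^P$.*

PROOF. Let $t=\lceil\theta(d,s)\rceil+1$ and $\eta=1/(8dt)$. Let $k$ be the length of an $\eta$-sample for all properties and all single concepts. This length is polynomial. The language is defined by the following condition.

> For every list of $k$ names there is a query each of whose answers eliminates at least $(k-b)/d$ entries, where $b$ is the largest number of entries naming the same concept.

Given the list and the query, this can be checked in $\mathrm{P}^{\mathrm{NP}}$. Indeed, $b$ and the effect of "Yes" can be computed with an NP oracle, and the effect of every other answer is computable in polynomial time. Hence the condition is in $\Pi_3^P$.

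If the condition fails for some list, we argue as in [7, Lemma 19]. Choose for each query an answer that eliminates fewer than $(k-b)/d$ entries. Any $d$ of these answers leave more than $b$ entries, and thus two concepts. So $\mathrm{Gdim}>d$.

Now assume that the condition holds, and let $V$ be a set of $v\ge2$ concepts. An $\eta$-sample of $V$ has $b/k\le1/v+\eta$. Hence there is a query each of whose answers eliminates at least a fraction $(1-1/v)/d-2\eta$ of $V$. The number $v'$ of remaining concepts satisfies
$$v'-1\le(1-1/d+4\eta)(v-1)\le(1-1/d)(1+8\eta)(v-1).$$
We have $(1+8\eta)^t\le e^{1/d}\le d/(d-1)$. So after $t$ such queries, $v-1$ is at most $(N-1)(1-1/d)^{t-1}<1$. □

## 4 Non-approximability below the Threshold

Our main theorem says that Theorem 3 is optimal, including its leading constant.

**Theorem 4** *Let $c>0$ be a constant.*

(1) *For general protocols, and for each of $\mathrm{Sub}(C)$, $\mathrm{Sup}(C)$, $\mathrm{Sub}(C)\oplus\mathrm{Sup}(C)$ and $\mathrm{Eq}(H)$, approximating* Gdim *within $c\ln N$ is* coNEXP*-complete if $c<1$ and $\Pi_3^P$-complete if $c\ge1$.*

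(2) *For general protocols, every fixed $d\ge2$ and $c<1$, it is* coNEXP*-complete to distinguish $\mathrm{Gdim}\le d$ from $\mathrm{Gdim}>\max\{d,c\,\theta(d,s)\}$.*

In particular, deciding $\mathrm{Gdim}\le2$ is already coNEXP-complete, whereas $\mathrm{LC}\le d$ lies in the polynomial hierarchy for each fixed $d$. Since $\mathrm{EXP}\subseteq\mathrm{coNEXP}$, the time hierarchy theorem also gives an unconditional lower bound.

**Corollary 5** *For the protocols in Theorem 4 and each $c<1$, there is a $\delta>0$ such that no deterministic algorithm approximates* Gdim *within $c\ln N$ in time $O(2^{\ell^\delta})$, where $\ell$ is the input length.*

Figure 1 lists these results together with those of Section 5.

| protocol | problem | coNEXP-complete | $\Pi_3^P$-complete |
|---|---|---|---|
| general, $\mathrm{Eq}(H)$ | factor $c\ln N$ | $c<1$ | $c\ge1$ |
| $\mathrm{Sub}(C)$, $\mathrm{Sup}(C)$, or both | factor $c\ln N$ | $c<1$ | $c\ge1$ |
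| $\mathrm{Mem}(C)$, $\mathrm{Mem}(C)\oplus\mathrm{Eq}(C)$ | $\mathrm{Gdim}\le d$ | $4\le d\le(1-\varepsilon)\log N$ | $d\ge\log N$ |
| $\mathrm{Eq}(C)$ | $\mathrm{Gdim}\le d$ | – | $d$ unrestricted |

Fig. 1. The complexity of the general dimension

We prove Theorem 4 in three steps. We first pass from protocols to a covering problem, then construct a small sample space, and finally give the reduction.

### 4.1 Cover Systems

**Definition 6** *A* cover system *consists of sets of points $X_q$, $q\in\{0,1\}^m$, and $Z_u$, $u\in\{0,1\}^\sigma$, given by circuits that decide membership. A* transversal *is a set that meets every $X_q$.*

(1) *The system is* $d$-tight *if every transversal has a subset of at most $d$ points that meets every $Z_u$.*

(2) *It is* $D$-loose *if there is a transversal $A$ such that every subset of at most $D$ points of $A$ is disjoint from $Z_u$ for at least $D+2$ strings $u$.*

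**Lemma 7** *Let $d\ge2$ and $\sigma\ge6$, and put $M=2^{\lceil\log\sigma\rceil}$. From a cover system one can compute in polynomial time instances with the following parameters.*

| protocol | $s$ | if $d$-tight | if $D$-loose |
|---|---|---|---|
| general | $\sigma$ | $\mathrm{Gdim}\le d$ | $\mathrm{Gdim}>D$ |
| $\mathrm{Sub}(C)$, $\mathrm{Sup}(C)$, or both | $\sigma+m+2$ | $\mathrm{Gdim}\le d+1$ | $\mathrm{Gdim}>D$ |
| $\mathrm{Eq}(H)$ | $\sigma+\log M$ | $\mathrm{Gdim}\le Md$ | $\mathrm{Gdim}>MD$ |

PROOF. *General protocols.* A query $q$ is answered either by a name $u$, with property $\{u\}$, or by a point $x\in X_q$, with property $\{u\mid x\notin Z_u\}$. All other answers have the empty property. If a scheme uses an answer that is not a point of $X_q$, this answer alone leaves at most one concept. Otherwise its answers form a transversal. Conversely, every transversal supplies a scheme. Both bounds follow.

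*Subset and superset queries.* Let $K=2^{m+\sigma}$, and number the pairs $(q,t)\in\{0,1\}^m\times\{0,1\}^\sigma$ from $0$ to $K-1$. Add new points $a_1,\dots,a_K$ and $b_t,p_t,\bar p_t$ for $t\in\{0,1\}^\sigma$. The concepts are
$$\begin{aligned}
I_i&=\{a_1,\dots,a_i\}\qquad(0\le i\le K),\\
h_{q,t}&=I_{(q,t)}\cup X_q\cup\{b_t\},\\
f_u&=I_K\cup Z_u\cup\{b_t\mid t\le u\}\cup\{p_u\}\cup\{\bar p_t\mid t\ne u\}.
\end{aligned}$$
Unused names denote $I_0=\emptyset$.

Suppose that the system is $d$-tight, and consider the answers of a scheme to the subset queries. Assume first that some $I_i$ is not answered by "Yes", and take the least such $i$. Then $i\ge1$. The answers to $I_{i-1}$ and $I_i$ leave at most $I_{i-1}$ and the concept $h_{q,t}$ numbered $i-1$. The answer to this $h_{q,t}$ eliminates one of the two, so three answers suffice.

Otherwise the answer to $I_K$ leaves only $I_K$ and the concepts $f_u$. There are two cases.

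- No $h_{q,t}$ is answered by "Yes". If some $h_{q,0}$ is answered by $b_0$ or by a point $a_i$, this eliminates all $f_u$. If not, the answers to the queries $h_{q,0}$ form a transversal, and $d$ of them eliminate all $f_u$.
- Some $h_{q,t}$ is answered by "Yes". Fix $q$ and take the largest such $t$. This answer leaves only concepts $f_u$ with $X_q\subseteq Z_u$ and $u\ge t$. If $t<2^\sigma-1$, we add the answer to $h_{q,t+1}$. It is either $b_{t+1}$, which leaves at most $f_t$, or a point that eliminates all remaining concepts.

Thus $\mathrm{Gdim}\le\max\{3,d+1\}=d+1$.

Suppose that the system is $D$-loose via $A$. Answer the subset query $I_i$ by "Yes", $h_{q,t}$ by a point of $A\cap X_q$, and $f_u$ by $p_u$. Answer the superset query $f_u$ by $\bar p_u$, and every other superset query by $\bar p_0$. Among any $D$ answers, the points of $A$ leave at least $D+2$ concepts $f_u$, and each other answer eliminates at most one of them. Hence $\mathrm{Gdim}>D$.

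This settles $\mathrm{Sub}(C)$ and $\mathrm{Sub}(C)\oplus\mathrm{Sup}(C)$. For $\mathrm{Sup}(C)$, complement all concepts.

*Equivalence queries.* For a list $w$ of concepts, let $\mathrm{maj}(w)$ be the set of points lying in more than half of its entries. We use the following form of halving (cf. [16]).

> (H) Let $V$ be a non-empty set of at most $2^\sigma$ concepts, and let $w$ be a $1/(4\sigma)$-sample of $V$ for the sets $\{f\mid x\in f\}$. An example violated by $\mathrm{maj}(w)$ leaves at most a fraction $\frac12+\frac1{4\sigma}$ of $V$. After $\sigma$ such steps at most $e^{1/2}<2$ concepts remain.

The concepts are $f_{j,u}=\{j\}\times(Z_u\cup\{p_u\})$ for $1\le j\le M$, and we call $j$ the *copy* of $f_{j,u}$. The hypotheses are the concepts and the sets
$$h_{j,q,w}=(\{j\}\times X_q)\cup\mathrm{maj}(w),$$
where $w$ is empty or a list of concepts of copy $j$, of the polynomial length needed in (H).

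Suppose that the system is $d$-tight. We may assume that the scheme never answers "Yes". If all hypotheses with empty $w$ receive negative examples, these give a transversal in each copy, and $Md$ answers eliminate everything.

Otherwise one positive example leaves only concepts of a single copy $j$. As long as two concepts remain, let $w$ be a sample of the remaining ones as in (H). If the answer to some $h_{j,q,w}$ is violated by $\mathrm{maj}(w)$, add it and repeat. This happens at most $\sigma$ times. If there is no such answer, then every $h_{j,q,w}$ receives a negative example from $\{j\}\times X_q$, and $d$ of these eliminate copy $j$. In total we use at most $1+\sigma+d\le Md$ answers.

If the system is $D$-loose via $A$, answer $h_{j,q,w}$ by a negative example from $\{j\}\times(A\cap X_q)$, and $f_{j,u}$ by the negative example at $(j,p_u)$. Each answer affects only one copy. Among any $MD$ answers, some copy is affected by at most $D$, and two of its concepts remain. □

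### 4.2 A Small Sample Space

The sets $Z_u$ will imitate a random experiment. To obtain the constant in Theorem 4, we have to hit certain events of probability $2^{-L}$ with seeds of length $(1+o(1))L$.

Call the strings $e\in\{0,1\}^\lambda$ *elements*, and let $\pi_e$ be rational probabilities computable in polynomial time. A *random marking* marks each element $e$ independently with probability $\pi_e$.

**Lemma 8** *Let $\lambda\ge64$ and $\sigma=\lambda^7+8\lambda^6$. One can assign a marking to each seed $u\in\{0,1\}^\sigma$, with the mark of $e$ computable from $u$ and $e$ in polynomial time, so that the following holds. Let $E_1,\dots,E_r$ be events and $c_1,\dots,c_r\in[1/\lambda,\lambda]$ be costs such that*

(1) *a random marking satisfies $E_j$ with probability at least $2^{-c_j}$,*

(2) *$E_j$ depends on at most $\lambda$ elements, all lying in an interval $J_j$, and these intervals are pairwise disjoint,*

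(3) *$\sum_jc_j\le\lambda^7$.*

*Then the markings of at least $2^\lambda$ seeds satisfy all the events.*

PROOF. Let $\mu=\lambda^2+3\lambda$. The field $\mathrm{GF}(2^\mu)$ can be constructed deterministically in polynomial time [19]. We read its members both as $\mu$-bit strings and as binary fractions in $[0,1)$.

A seed describes a polynomial $F$ of degree less than $4\lambda^4$ over this field, and $\lambda^5$ pairs $(z_t,i_t)$ with $|z_t|=\lambda$ and $|i_t|=\lambda^2+2\lambda$. This takes
$$(4\lambda^4+\lambda^5)\mu=\lambda^7+7\lambda^6+12\lambda^5$$
bits. At least $\lambda$ bits are unused, so it suffices to find one suitable seed. To determine the mark of $e$, take the largest $t$ with $z_t\le e$, or $t=1$ if there is none. Mark $e$ if $F(i_te)<\pi_e$, where $i_te$ denotes concatenation.

Order the events by their intervals and divide them into consecutive blocks, closing a block as soon as its total cost reaches $\lambda^2$. There are at most $\lambda^5$ blocks, each of cost less than $\lambda^2+\lambda$. A block therefore has at most $2\lambda^3$ events and depends on at most $2\lambda^4$ elements. Its events are independent, so a random marking satisfies all of them with probability at least $2^{-\lambda^2-\lambda}$.

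Choose $F$ at random. Its values at any $4\lambda^4$ distinct arguments are independent and uniform. Say that $i$ *serves* a block if the marking defined by $F(ie)<\pi_e$ satisfies all its events. Rounding changes each marking probability by at most $2^{-\mu}$. Hence a fixed $i$ serves the block with probability at least
$$2^{-\lambda^2-\lambda}-2\lambda^42^{-\mu}\ge2^{-\lambda^2-\lambda-1}.$$
For different $i$ these events are pairwise independent, and the expected number of serving strings is at least $2^{\lambda-1}$. By Chebyshev's inequality, the block is unserved with probability at most $2^{1-\lambda}$.

Since $\lambda^52^{1-\lambda}<1$, there is an $F$ for which all blocks are served. Let $i_t$ serve the $t$th block, and let $z_t$ be the left end of its first interval. Repeat the last pair if there are fewer than $\lambda^5$ blocks. This gives the required seed. □

### 4.3 The Reduction

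A query will be a tree of clauses, and an answer will be a path of literals through it. If the formula is unsatisfiable, every transversal contains $d$ paths that partition a probability space. If it is satisfiable, the teacher can use true literals only. The corresponding events are then positively correlated, and so they cover the space slowly.

**Lemma 9** *Fix $d\ge2$, and let $\gamma=\log(d/(d-1))$. Given a succinct formula $\Phi$ and a unary $\lambda\ge\max\{64,d^3,3^d\nu\}$, one can compute in polynomial time a cover system with $m\le\lambda$ and $\sigma=\lambda^7+8\lambda^6$ such that*

(1) *if $\Phi$ is unsatisfiable, the system is $d$-tight,*

(2) *if $\Phi$ is satisfiable, the system is $D$-loose for $D=\lfloor\lambda^7/\gamma\rfloor$.*

PROOF. A *stem* is a sequence of at most $d-1$ negative literals, possibly empty. A *branch* is either a stem of length $d-1$ or a shorter stem followed by one positive literal. The points of the system are the branches.

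Encode each sequence of variables $(x_1,\dots,x_i)$, $1\le i\le d-1$, by a different element whose first $\nu$ bits are $x_1$. Give it the probability $1/(d-i+1)$, and give unused elements the probability 0. A marking *selects* a branch if, for each position $j$, the sequence of the first $j$ variables is marked exactly when the $j$th literal is positive. Let $Z_u$ be the set of branches selected by the marking of the seed $u$ in Lemma 8.

By a telescoping product, a random marking selects each branch with probability $1/d$. Moreover, for any variables $x_1,\dots,x_{d-1}$, every marking selects one of the $d$ branches
$$(\neg x_1,\dots,\neg x_{i-1},x_i)\quad(1\le i\le d-1),\qquad(\neg x_1,\dots,\neg x_{d-1}).\tag{$*$}$$

A string $q$ assigns a clause of $\Phi$ to each word over $\{1,2,3\}$ of length at most $d-2$. This takes at most $3^d\nu\le\lambda$ bits. The set $X_q$ consists of the branches that can be produced as follows. Start with the empty word and the empty stem. Choose $j\in\{1,2,3\}$, append to the sequence the $j$th literal of the clause assigned to the current word, and append $j$ to the word. Repeat until the sequence is a branch.

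(1) Let $A$ be a transversal. Call a stem $\tau$ of length $d-1$ *forced* if $\tau\in A$. Call a shorter stem $\tau$ forced if, for some variable $x$, we have $(\tau,x)\in A$ and $(\tau,\neg x)$ is forced. If the empty stem is forced, then $A$ contains a family $(*)$, and this family meets every $Z_u$.

Assume that the empty stem is not forced. For each unforced stem $\tau$ of length less than $d-1$, consider the assignment that makes $x$ true exactly when $(\tau,x)\in A$. Since $\Phi$ is unsatisfiable, this assignment falsifies some clause $\Gamma_\tau$. A positive literal $x$ of $\Gamma_\tau$ has $(\tau,x)\notin A$. A negative literal $\neg x$ of $\Gamma_\tau$ has $(\tau,x)\in A$, so $(\tau,\neg x)$ is again unforced.

Now define $q$ by induction on the length of words, assigning $\Gamma_\tau$ to each word that produces the stem $\tau$, and arbitrary clauses to words that are never reached. All stems produced are unforced, and all branches produced lie outside $A$. Thus $A$ misses $X_q$, a contradiction.

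(2) Let $\alpha$ satisfy $\Phi$, and let $A$ consist of the branches all of whose literals are true under $\alpha$. Since every clause has a true literal, $A$ is a transversal. Let $B\subseteq A$ with $\|B\|\le D$, and let $B_x$ be the set of branches in $B$ whose first variable is $x$. For each non-empty $B_x$ we define an event $E_x$ which ensures that no branch of $B_x$ is selected.

If $\|B_x\|\le d^2$, let $E_x$ be precisely the event that none is selected. Say that $(x_1,\dots,x_i)$ *agrees* if it is marked exactly when $\alpha(x_i)=1$. Different sequences agree independently, and a branch of $A$ is selected if and only if the variable sequences of all its prefixes agree. So non-selection is a decreasing event in the agreement indicators. Harris's inequality [20] states that decreasing events in independent bits are positively correlated. It gives
$$\Pr[E_x]\ge(1-1/d)^{\|B_x\|}=2^{-\gamma\|B_x\|}.$$

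If $\|B_x\|>d^2$, let $E_x$ be the event that the sequence $(x)$ does not agree. Its probability is at least $1/d\ge e^{-d}\ge2^{-\gamma d^2}$.

Give $E_x$ the cost $\gamma\min\{\|B_x\|,d^2\}$. Since $1/d\le\gamma\le1$, the costs lie in $[1/\lambda,\lambda]$, and their sum is at most $\gamma D\le\lambda^7$. The event $E_x$ depends on at most $d^3\le\lambda$ elements, all in the interval of strings beginning with $x$. By Lemma 8, $B$ is disjoint from $Z_u$ for at least $2^\lambda\ge\lambda^8+2\ge D+2$ seeds $u$. □

PROOF OF THEOREM 4. The upper bounds are Proposition 2 and Theorem 3.

For coNEXP-hardness, apply Lemma 7 to the system of Lemma 9. In all cases $s=(1+o(1))\lambda^7$ as $\lambda\to\infty$, and hence $D=(1-o(1))\theta(d,s)$. This proves part (2). Furthermore, the ratio between the two bounds in Lemma 7 is at least
$$\frac D{d+1}\ge(1-o(1))\,\frac{d-1}{d+1}\,\ln N.$$
For $c<1$, this exceeds $c\ln N$ if we choose first the constant $d$ and then $\lambda$ large enough.

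For $\Pi_3^P$-hardness, we turn $\forall x\exists y\forall z\,\psi$ into the cover system
$$\begin{aligned}
X_i&=\{(i,0),(i,1)\}\qquad(1\le i\le\nu),\\
X_{x,y}&=\{x\}\cup\{(x,y,z)\mid\neg\psi(x,y,z)\},\\
Z_{x,w}&=\{x\}\cup\{(i,1-x_i)\mid1\le i\le\nu\}\qquad(w\in\{0,1\}^\nu).
\end{aligned}$$
Unused indices $q$ repeat $X_1$.

Every transversal contains all points $(i,x_i)$ for some string $x$, and these meet each $Z_{x',w}$ with $x'\ne x$. If the sentence is true, then $X_{x,y}=\{x\}$ for some $y$, so the transversal also contains $x$. Thus the system is $(\nu+1)$-tight.

If the sentence fails at $x$, the common complement of the $2^\nu$ sets $Z_{x,w}$ is a transversal, so the system is $(2^\nu-2)$-loose. Lemma 7 now gives an exponential gap with $s=O(\nu)$. □

## 5 Membership and Proper Equivalence Queries

Under $\mathrm{Mem}(C)$, an answering scheme is an arbitrary boolean function $g$, and Gdim is the extended teaching dimension. Here the complexity depends on whether the dimension is smaller than $s=\log N$.

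**Theorem 10** *The following holds for $\mathrm{Mem}(C)$ and for $\mathrm{Mem}(C)\oplus\mathrm{Eq}(C)$.*

(1) *It is* coNEXP*-complete to distinguish $\mathrm{Gdim}\le4$ from $\mathrm{Gdim}>\max\{4,s-8s^{6/7}\}$.*

(2) *On inputs with $d\ge s$, deciding $\mathrm{Gdim}\le d$ is $\Pi_3^P$-complete.*

PROOF. (1) The upper bound is Proposition 2. Given a succinct formula $\Phi$, apply Lemma 8 with $\lambda=\max\{64,\nu\}$ and all probabilities $1/2$, regarding the variables as elements. Each seed $u$ of length $s=\lambda^7+8\lambda^6$ yields an assignment $\alpha_u$. Define
$$f_u=\{x\mid\alpha_u(x)=1\}\cup\{(i,t)\mid\alpha_u\text{ falsifies clause }i,\ 0\le t\le u\}\cup\{p_u\}.$$

Suppose that $\Phi$ is unsatisfiable, and let $g$ be the function given by the membership answers. Its values on the variables falsify some clause $i$. If $g(i,0)=0$, then this answer and the answers for the variables of the clause leave no concept. Otherwise take the largest $t$ with $g(i,t)=1$. The answers at $(i,t)$ and, if this point exists, at $(i,t+1)$ leave at most $f_t$. Hence $\mathrm{Gdim}\le4$.

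Suppose that $\alpha$ satisfies $\Phi$. Let $g$ equal $\alpha$ on the variables and vanish elsewhere. Answer membership queries according to $g$, and the equivalence query $f_u$ by $(p_u,0)$.

Consider any $\lambda^7$ answers. An answer at a variable or at a point $(i,t)$ is guaranteed by a single condition $\alpha_u(x)=\alpha(x)$. In the second case, $x$ is the variable of a true literal of clause $i$. Each condition is an event of cost 1, so Lemma 8 provides $2^\lambda$ concepts satisfying all of them. Each answer $(p_u,0)$ eliminates just one concept. Thus $\mathrm{Gdim}>\lambda^7\ge s-8s^{6/7}$.

(2) Call $g$ *hard* if any $d$ of its examples are satisfied by two different concepts. Under $\mathrm{Mem}(C)$, we have $\mathrm{Gdim}>d$ if and only if there is a hard $g$.

Under $\mathrm{Mem}(C)\oplus\mathrm{Eq}(C)$, we need a hard $g$ outside the class. Indeed, for such a $g$ every query can be answered by an example of $g$. On the other hand, if the membership answers describe a concept $g$, then the answer to the equivalence query $g$ is "Yes" or contradicts a membership answer, so two answers suffice.

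Let $g$ be hard. Apply (H), with $s$ in place of $\sigma$, starting from the whole class. As long as $\mathrm{maj}(w)\ne g$, add an example of $g$ that $\mathrm{maj}(w)$ violates. This cannot happen $s$ times, since $s\le d$ and $g$ is hard. Therefore $g=\mathrm{maj}(w)$ for a list $w$ of polynomial length. Given $w$, both the hardness of $\mathrm{maj}(w)$ and its absence from the class are $\Pi_2^P$ conditions. So $\mathrm{Gdim}>d$ is in $\Sigma_3^P$.

For the lower bound under $\mathrm{Mem}(C)$, consider $\forall x\exists y\forall z\,\psi$. Take the points $1,\dots,\nu$ and $(j,i,b)$, where $1\le j\le3$, $1\le i\le\nu$ and $b\in\{0,1\}$. Viewing $x$ as a subset of $\{1,\dots,\nu\}$, define the concepts
$$x,\qquad x\cup\{(j,i,0),(j,i,1)\},\qquad x\cup\{(j,i,1-y_i)\mid1\le i\le\nu\}.$$
A name of the third kind must include a $z$ with $\neg\psi(x,y,z)$. Invalid names denote $\emptyset$. We can take $s=3\nu+4$ and $d=4\nu\ge s$.

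If $g$ contains a point $(j,i,b)$, then its values on $1,\dots,\nu$ and on the $2\nu$ points with first coordinate $j$ leave at most one concept. Otherwise $g$ is a concept $x$, and all other concepts must be eliminated. This requires each of $1,\dots,\nu$ and one point from each pair $(j,i,0),(j,i,1)$, which already makes $d$ points. For each $j$, the chosen points spell a string $y$. They eliminate all remaining concepts of the third kind with this $j$ exactly when $\forall z\,\psi(x,y,z)$. Hence $\mathrm{Gdim}\le d$ if and only if the sentence is true.

The lower bound under $\mathrm{Mem}(C)\oplus\mathrm{Eq}(C)$ follows by taking $d=s$ in the reduction of the next proof. □

Finally, we show that proper equivalence queries alone never lead outside the polynomial hierarchy. The upper bound adapts the Berge–Duchet criterion for Helly numbers [17].

**Theorem 11** *Under $\mathrm{Eq}(C)$, deciding $\mathrm{Gdim}\le d$ is $\Pi_3^P$-complete.*

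PROOF. A scheme witnessing $\mathrm{Gdim}>d$ never answers "Yes". So $\mathrm{Gdim}>d$ holds if and only if there is a set $S$ of examples that no concept satisfies, although any $d$ of them are satisfied by two different concepts. We may take $S$ minimal under inclusion, and necessarily $\|S\|>d$. The existence of such an $S$ with $\|S\|=d+1$ is a $\Sigma_2^P$ condition.

If $\|S\|\ge d+2$, choose $d+2$ of its examples. By minimality, for each of them there is a concept that violates this member of $S$ and no other. These concepts $f_1,\dots,f_{d+2}$ have the following property.

> Every concept violates some example that is satisfied by at least $d+1$ of the $f_i$.

Conversely, any $f_1,\dots,f_{d+2}$ with this property are distinct, as is seen by applying it to each $f_i$. The examples satisfied by at least $d+1$ of them then form a set $S$ as required, since each eliminates at most one $f_i$. The existence of such concepts is a $\Sigma_3^P$ condition. This proves the upper bound.

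For hardness, associate with $\forall x\exists y\forall z\,\psi$ the concepts
$$\emptyset,\qquad f_{x,w}=\{x,(x,w)\},\qquad h_{x,y}=\{x\}\cup\{(x,y,z)\mid\neg\psi(x,y,z)\},$$
where $w\in\{0,1\}^\nu$. Each point $(x,w)$ or $(x,y,z)$ belongs to at most one concept.

If the sentence is true, every $\{x\}$ is a concept. The query $\emptyset$ either identifies the target or returns a point $x$, and in the latter case the query $\{x\}$ identifies it. So $\mathrm{Gdim}\le\mathrm{LC}\le2$.

If the sentence fails at $x$, then $\{x\}$ is not a concept, and every query can be answered by an example of $\{x\}$. Each such example eliminates at most one of the $2^\nu$ concepts $f_{x,w}$, so $\mathrm{Gdim}>2^\nu-2$. Both bounds remain valid when membership queries are added. □
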